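# Condition numbers for the Moore-Penrose inverse and the least squares problem: a short proof from the normal equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmad and Khatun bounded the structured mixed and componentwise condition numbers of the Moore-Penrose inverse and of the minimum norm least squares solution. Their theorem concerns a real matrix of any rank that depends differentiably on parameters, under componentwise relative perturbations that preserve the rank. We give a short, self-contained proof. By a dimension count, the normal equations of the perturbed matrix extend to a square linear system whose coefficient matrix is close to the identity. Only the first-order expansion of an ordinary inverse is then needed, and no continuity theorem or norm estimate for the Moore-Penrose inverse is used. The argument also gives intermediate bounds, which are exact when the rank is constant near the given parameters.

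**Keywords.** Condition number; Moore-Penrose inverse; minimum norm least squares solution; normal equations; rank-structured matrices.

**AMS subject classification.** 15A09; 15A12; 65F20; 65F35.

## 1. Introduction

A condition number (CN) records the largest first-order amplification of errors in the data of a problem. The general theory goes back to Rice [13]. For sparse or badly scaled data, one measures the error in each datum relative to that datum [10, 14, 15]. Measuring the output error by a norm then gives the mixed condition number (MCN), and measuring it entry by entry gives the componentwise condition number (CCN).

The Moore-Penrose (M-P) inverse $M^\dagger$ of $M\in\mathbb R^{m\times n}$ is determined by

$$MM^\dagger M=M,\quad M^\dagger MM^\dagger=M^\dagger,\quad (MM^\dagger)^\top=MM^\dagger,\quad (M^\dagger M)^\top=M^\dagger M. \tag{1}$$

The vector $\mathbf x=M^\dagger b$ is the minimum norm least squares (MNLS) solution of $\min_z\|Mz-b\|_2$. Cucker, Diao and Wei [6] studied the MCN and CCN of both objects for matrices of full column rank.

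Rank-structured matrices, such as Cauchy-Vandermonde (CV) and quasiseparable (QS) matrices, are stored through a short list of parameters. Their CNs are therefore taken with respect to those parameters, as in the work of Dopico and Pomés [7]. Ahmad and Khatun [1] treated parameterized matrices of arbitrary rank. Their main result, [1, Theorem 3.6] with its least squares form [1, Theorem 3.12], bounds the MCN and CCN under rank-preserving perturbations. Their CV and QS bounds are instances of it.

The difficulty is that $M^\dagger$ is discontinuous at a rank deficient matrix, so a first-order expansion has to be extracted from the rank condition. In [1], continuity is obtained through acute perturbations, and the expansion is quoted from [17]. That expansion is classical; see Golub and Pereyra [11, Theorem 4.3] and Wedin [18]. The shortest earlier proof known to us, for $N=M+Z$, has three stages.

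1. Establish Wedin's identity
$$N^\dagger-M^\dagger=-N^\dagger ZM^\dagger+N^\dagger N^{\dagger\top}Z^\top(I-MM^\dagger)+(I-N^\dagger N)Z^\top M^{\dagger\top}M^\dagger .$$
2. The right side is quadratic in the unknown $N^\dagger$, so bound $\|N^\dagger\|_2$ separately. This uses the rank condition and a perturbation inequality for singular values.
3. Apply the identity once to get $N^\dagger-M^\dagger=\mathcal O(\|Z\|_2)$, and again to identify the linear term.

See [5, 12] for this approach in operator settings. Other routes compute $N^\dagger$ explicitly. They use either a block reduction by orthogonal transformations [16], or an oblique generalized inverse corrected on both sides by projections [4, 8].

The contributions of this paper are as follows.

- We replace the three stages by one equation that is *linear* in $N^\dagger$ and has coefficient matrix $I$ at $Z=0$. Solving it gives boundedness, continuity and the expansion together, for small rank-preserving $Z$ (Lemma 3.2).
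- We deduce [1, Theorems 3.6 and 3.12] for every rank and every parameterization differentiable at the given point. Nothing about the M-P inverse is assumed beyond (1).
- The same proof gives exact CNs when the rank is locally constant. This includes the full column rank formulae [1, Theorems 3.9 and 3.14].

Two ingredients have precedents. Adding a null space term to singular normal equations is a standard device; see [2, 19]. Our dimension count is a transposed, finite-dimensional form of a characterization of the stable perturbations of Chen and Xue [3]; see [8, Lemma 2.1]. The simplification comes from combining the two.

Section 2 fixes notation and records two elementary facts. Section 3 proves the main result. Section 4 specializes it to CV and QS matrices, Section 5 gives an example, and Section 6 concludes.

## 2. Notation and preliminaries

We write $\mathcal R(A)$ for the range of $A$, and set $\mathbf E_A=I-AA^\dagger$ and $\mathbf F_A=I-A^\dagger A$. Absolute values and inequalities of matrices are entrywise. We put $\|A\|_{\max}=\max_{i,j}|a_{ij}|$, written $\|\cdot\|_\infty$ for vectors. As in [1], $A/B$ denotes entrywise division, with each zero entry of $B$ replaced by $1$. Differentiability is meant in the Fréchet sense.

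The symmetry conditions in (1) read $AA^\dagger=A^{\dagger\top}A^\top$ and $A^\dagger A=A^\top A^{\dagger\top}$. Inserting them in $A^\dagger=A^\dagger AA^\dagger$ and $A^\top=A^\top A^{\dagger\top}A^\top$ gives

$$A^\dagger=A^\dagger A^{\dagger\top}A^\top=A^\top A^{\dagger\top}A^\dagger,\qquad A^\top=A^\top AA^\dagger=A^\dagger AA^\top. \tag{2}$$

In particular, $\mathcal R(A^\dagger)=\mathcal R(A^\top)$ has dimension $\operatorname{rank}A$. Also, $\mathbf F_AA^\dagger=0$.

The next lemma is the usual derivative formula for a CN; compare [10].

**Lemma 2.1.** *Let $f$ be a matrix-valued function differentiable at $y\in\mathbb R^q$, and let $0\in\mathcal T\subseteq\mathbb R^q$. Let $\|A\|=\max_{i,j}w_{ij}|a_{ij}|$, with all $w_{ij}>0$. Then*

$$\limsup_{\varepsilon\downarrow0}\ \sup_{h\in\mathcal T,\ |h|\le\varepsilon|y|}\frac{\|f(y+h)-f(y)\|}{\varepsilon}\ \le\ \Big\|\sum_{k=1}^q|\partial_kf(y)|\,|y_k|\Big\|.$$

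*If $\mathcal T$ is a neighbourhood of $0$, the limit exists and equality holds.*

*Proof.* Uniformly for $|h|\le\varepsilon|y|$, we have $f(y+h)-f(y)=\sum_k\partial_kf(y)h_k+o(\varepsilon)$. Moreover,
$$\Big|\sum_k\partial_kf(y)h_k\Big|\le\varepsilon\sum_k|\partial_kf(y)|\,|y_k|.$$
Equality holds in any prescribed entry $(i,j)$ for $h_k=\varepsilon|y_k|\operatorname{sign}(\partial_kf(y))_{ij}$. If $\mathcal T$ is a neighbourhood of $0$, this $h$ lies in $\mathcal T$ for small $\varepsilon$. ∎

## 3. MCN and CCN for general parameterized matrices

Let $M(\cdot)$ be an $\mathbb R^{m\times n}$-valued function, defined near $\Psi=[\psi_1,\dots,\psi_p]^\top$ and differentiable at $\Psi$. We abbreviate

$$M=M(\Psi),\qquad r=\operatorname{rank}M,\qquad X=M^\dagger,\qquad M_k=\frac{\partial M(\Psi)}{\partial\psi_k}.$$

The admissible perturbations are those of [1]:

$$\mathcal S(\Psi)=\big\{\Delta\Psi:\ \operatorname{rank}M(\Psi+\Delta\Psi)=r,\ \ \|X\|_2\,\|M(\Psi+\Delta\Psi)-M\|_2<1\big\}.$$

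### 3.1. M-P inverse of general parameterized matrices

**Definition 3.1** ([1, Definition 3.4]). Put $\Delta X=M(\Psi+\Delta\Psi)^\dagger-X$. The structured MCN (for $M\ne0$) and CCN of the M-P inverse are

$$\mathscr M^\dagger(M(\Psi))=\limsup_{\varepsilon\downarrow0}\,\sup\frac{\|\Delta X\|_{\max}}{\varepsilon\|X\|_{\max}},\qquad \mathscr C^\dagger(M(\Psi))=\limsup_{\varepsilon\downarrow0}\,\sup\frac1\varepsilon\Big\|\frac{\Delta X}{X}\Big\|_{\max}.$$

Both suprema run over $\Delta\Psi\in\mathcal S(\Psi)$ with $|\Delta\Psi|\le\varepsilon|\Psi|$.

*Remark 1.* We use upper limits so that the existence of a limit need not be assumed. In [1], the constraint is written as $\|\Delta\Psi/\Psi\|_\infty\le\varepsilon$ and used in the proofs as $|\Delta\Psi|\le\varepsilon|\Psi|$. The two differ only when a parameter is zero. If a zero parameter could move by $\varepsilon$, the bounds of [1] would fail for $M(\psi)=1+\psi$ at $\psi=0$. Under that convention, the proofs in this section remain valid once each vanishing weight $|\psi_k|$ or $|b_i|$ is replaced by $1$.

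The following lemma contains all the perturbation theory we need. For $Z\in\mathbb R^{m\times n}$, put

$$\Lambda(Z)=-XZX+XX^\top Z^\top\mathbf E_M+\mathbf F_MZ^\top X^\top X. \tag{3}$$

**Lemma 3.2.** *There is a function $\Phi$ on a neighbourhood of $0$ in $\mathbb R^{m\times n}$ such that*

1. *$\Phi(Z)=(M+Z)^\dagger$ whenever $\operatorname{rank}(M+Z)=r$;*
2. *$\Phi(Z)=X+\Lambda(Z)+\mathcal O(\|Z\|_2^2)$ as $Z\to0$.*

*Proof.* Set

$$N=M+Z,\qquad S=I+Z^\top X^\top,\qquad K=XX^\top N^\top N+\mathbf F_MS^{-1}.$$

At $Z=0$ we have $S=I$ and, by (2), $K=XM+\mathbf F_M=I$. Both matrices are therefore invertible for small $Z$, and we define $\Phi(Z)=K^{-1}XX^\top N^\top$.

Suppose that $\operatorname{rank}N=r$. Since $X=M^\top X^\top X$, we have $SX=N^\top X^\top X$. Thus $S$ maps $\mathcal R(X)$ injectively into $\mathcal R(N^\top)=\mathcal R(N^\dagger)$. Both spaces have dimension $r$, so this map is onto. Hence the columns of $S^{-1}N^\dagger$ lie in $\mathcal R(X)$, and $\mathbf F_MS^{-1}N^\dagger=0$. Together with the normal equations $N^\top NN^\dagger=N^\top$, this gives

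$$KN^\dagger=XX^\top N^\top, \tag{4}$$

which is the first assertion.

For any small $Z$, (2) gives $XX^\top N^\top=X+XX^\top Z^\top$. Apply $(I+H)^{-1}=I-H+\mathcal O(\|H\|_2^2)$, first to $S$ and then to $K$:

$$\begin{aligned}
K&=I+\big(XZ+XX^\top Z^\top M-\mathbf F_MZ^\top X^\top\big)+\mathcal O(\|Z\|_2^2),\\
\Phi(Z)&=X+XX^\top Z^\top-\big(XZ+XX^\top Z^\top M-\mathbf F_MZ^\top X^\top\big)X+\mathcal O(\|Z\|_2^2).
\end{aligned}$$

Since $I-MX=\mathbf E_M$, the linear term in the last line is $\Lambda(Z)$. ∎

We can now prove the main result. The outer bounds in (5) are those of [1, Theorem 3.6].

**Theorem 3.3.** *Let $M(\cdot)$ be differentiable at $\Psi$, with $M$ of any rank ($M\neq0$ for the MCN). Put*

$$\begin{aligned}
\widehat{\mathcal X}^\dagger_\Psi&=\sum_{k=1}^p|\Lambda(M_k)|\,|\psi_k|,\\
\mathcal X^\dagger_\Psi&=\sum_{k=1}^p\Big(|XM_kX|+|XX^\top M_k^\top\mathbf E_M|+|\mathbf F_MM_k^\top X^\top X|\Big)|\psi_k|.
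\end{aligned}$$

*Then*

$$\begin{aligned}
\mathscr M^\dagger(M(\Psi))&\le\frac{\|\widehat{\mathcal X}^\dagger_\Psi\|_{\max}}{\|X\|_{\max}}\le\frac{\|\mathcal X^\dagger_\Psi\|_{\max}}{\|X\|_{\max}},\\
\mathscr C^\dagger(M(\Psi))&\le\Big\|\frac{\widehat{\mathcal X}^\dagger_\Psi}{X}\Big\|_{\max}\le\Big\|\frac{\mathcal X^\dagger_\Psi}{X}\Big\|_{\max}.
\end{aligned} \tag{5}$$

*If $\operatorname{rank}M(\cdot)$ is constant near $\Psi$, the first inequality in each line is an equality, and the upper limits in Definition 3.1 are limits.*

*Proof.* Let $f(\Psi')=\Phi(M(\Psi')-M)$. By Lemma 3.2 and the chain rule, $f$ is differentiable at $\Psi$ with $\partial_kf(\Psi)=\Lambda(M_k)$. Also, $f(\Psi+\Delta\Psi)-f(\Psi)=\Delta X$ for all small $\Delta\Psi\in\mathcal S(\Psi)$.

Apply Lemma 2.1 with $\mathcal T=\mathcal S(\Psi)$ and the norms $\|A\|_{\max}/\|X\|_{\max}$ and $\|A/X\|_{\max}$. This gives the first inequality in each line. The second follows from the triangle inequality in (3). If the rank is constant near $\Psi$, then $\mathcal S(\Psi)$ is a neighbourhood of $0$, and the equality case of Lemma 2.1 applies. ∎

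### 3.2. MNLS solution for general parameterized coefficient matrices

For $b\in\mathbb R^m$, let $\mathbf x=Xb$ and $\mathbf r=b-M\mathbf x=\mathbf E_Mb$.

**Definition 3.4** ([1, Definition 3.10]). Put $\Delta\mathbf x=M(\Psi+\Delta\Psi)^\dagger(b+\Delta b)-\mathbf x$. The structured MCN (for $\mathbf x\ne0$) and CCN of $\mathbf x$ are

$$\mathscr M^\dagger(M(\Psi),b)=\limsup_{\varepsilon\downarrow0}\,\sup\frac{\|\Delta\mathbf x\|_\infty}{\varepsilon\|\mathbf x\|_\infty},\qquad \mathscr C^\dagger(M(\Psi),b)=\limsup_{\varepsilon\downarrow0}\,\sup\frac1\varepsilon\Big\|\frac{\Delta\mathbf x}{\mathbf x}\Big\|_\infty.$$

Both suprema run over $\Delta\Psi\in\mathcal S(\Psi)$ and $\Delta b\in\mathbb R^m$ with $|\Delta\Psi|\le\varepsilon|\Psi|$ and $|\Delta b|\le\varepsilon|b|$.

The outer bounds in the next theorem are those of [1, Theorem 3.12].

**Theorem 3.5.** *Let $M(\cdot)$ be differentiable at $\Psi$, with $M$ of any rank, and let $b\in\mathbb R^m$ ($\mathbf x\neq0$ for the MCN). Put*

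$$\begin{aligned}
\widehat{\mathcal X}^{ls}_\Psi&=\sum_{k=1}^p|\Lambda(M_k)b|\,|\psi_k|+|X||b|,\\
\mathcal X^{ls}_\Psi&=\sum_{k=1}^p\Big(|XM_k\mathbf x|+|XX^\top M_k^\top\mathbf r|+|\mathbf F_MM_k^\top X^\top\mathbf x|\Big)|\psi_k|+|X||b|.
\end{aligned}$$

*Then*

$$\begin{aligned}
\mathscr M^\dagger(M(\Psi),b)&\le\frac{\|\widehat{\mathcal X}^{ls}_\Psi\|_\infty}{\|\mathbf x\|_\infty}\le\frac{\|\mathcal X^{ls}_\Psi\|_\infty}{\|\mathbf x\|_\infty},\\
\mathscr C^\dagger(M(\Psi),b)&\le\Big\|\frac{\widehat{\mathcal X}^{ls}_\Psi}{\mathbf x}\Big\|_\infty\le\Big\|\frac{\mathcal X^{ls}_\Psi}{\mathbf x}\Big\|_\infty.
\end{aligned}$$

*If $\operatorname{rank}M(\cdot)$ is constant near $\Psi$, the first inequality in each line is an equality, and the upper limits in Definition 3.4 are limits.*

*Proof.* With $f$ as in the previous proof, the map $(\Psi',b')\mapsto f(\Psi')b'$ is differentiable at $(\Psi,b)$. Its partial derivatives are the vectors $\Lambda(M_k)b$ and the columns of $X$. Its increment equals $\Delta\mathbf x$ for small $(\Delta\Psi,\Delta b)$ in $\mathcal T=\mathcal S(\Psi)\times\mathbb R^m$. Lemma 2.1 now gives the first inequalities and the equality case. The second inequalities follow from

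$$\Lambda(M_k)b=-XM_k\mathbf x+XX^\top M_k^\top\mathbf r+\mathbf F_MM_k^\top X^\top\mathbf x. \qquad ∎$$

*Remark 2.* If $M$ has full column or row rank, the rank is constant near $\Psi$, because a nonzero maximal minor stays nonzero. For full column rank, $\mathbf F_M=0$ and $XX^\top=(M^\top M)^{-1}$. The equality cases above are then exactly [1, Theorems 3.9 and 3.14].

## 4. Cauchy-Vandermonde and quasiseparable matrices

The proof of the main result is complete. For reference, we show how the structured bounds of [1, Sections 4 and 5] follow from it. This is the computation of [1] in condensed form, and the QS derivatives are due to [7].

Take $B=I_m$ for the M-P inverse and $B=b$ for the MNLS solution. Put

$$T(W)=|XWXB|+|XX^\top W^\top\mathbf E_MB|+|\mathbf F_MW^\top X^\top XB|,\qquad \Sigma=\sum_{k=1}^pT(\psi_kM_k).$$

Then $\mathcal X^\dagger_\Psi=\Sigma$ in the first case and $\mathcal X^{ls}_\Psi=\Sigma+|X||b|$ in the second. Let $P_i$ be the projection onto the $i$-th coordinate, of the appropriate order. Since $\sum_i|AP_iC|=|A||C|$, we have

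$$\begin{aligned}
T_{\rm row}(W):=\sum_iT(P_iW)&=|X||WXB|+|XX^\top W^\top||\mathbf E_MB|+|\mathbf F_MW^\top||X^\top XB|,\\
T_{\rm col}(W):=\sum_jT(WP_j)&=|XW||XB|+|XX^\top||W^\top\mathbf E_MB|+|\mathbf F_M||W^\top X^\top XB|.
\end{aligned}$$

### 4.1. CV matrices

Here $m_{ij}=1/(c_i-d_j)$ for $j\le l$, with $c_i\ne d_j$, and $m_{ij}=c_i^{\,j-l-1}$ for $j>l$. Define

$$(W_c)_{ij}=\begin{cases}-c_im_{ij}^2,&j\le l,\\ (j-l-1)m_{ij},&j>l,\end{cases}\qquad (W_d)_{ij}=\begin{cases}d_jm_{ij}^2,&j\le l,\\ 0,&j>l.\end{cases}$$

Then $c_i\,\partial M/\partial c_i=P_iW_c$ and $d_j\,\partial M/\partial d_j=W_dP_j$. Hence

$$\Sigma=T_{\rm row}(W_c)+T_{\rm col}(W_d).$$

### 4.2. QS matrices

In the QS representation of an $n\times n$ $\{1,1\}$-QS matrix, $m_{ii}=\mathbf d_i$ and

$$m_{ij}=\mathbf a_i\mathbf e_{i-1}\cdots\mathbf e_{j+1}\mathbf b_j\quad(i>j),\qquad m_{ij}=\mathbf f_i\mathbf g_{i+1}\cdots\mathbf g_{j-1}\mathbf h_j\quad(i<j).$$

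Split $M=L+D+U$ into its strictly lower, diagonal and strictly upper parts. Let $L_k$ retain the entries of $M$ with $i>k>j$, and let $U_k$ retain those with $i<k<j$, all other entries being zero. Each entry of $M$ is a product of distinct parameters. Thus $\psi\,\partial M/\partial\psi$ retains exactly the entries containing $\psi$, and

$$\Sigma=T_{\rm row}(D)+T_{\rm row}(L)+T_{\rm col}(L)+T_{\rm row}(U)+T_{\rm col}(U)+\sum_{k=2}^{n-1}\big(T(L_k)+T(U_k)\big).$$

The Givens-vector representation through tangents keeps $\mathbf b,\mathbf d,\mathbf f$ free and fixes $\mathbf a_n=\mathbf h_n=1$. For $2\le k\le n-1$, it sets

$$(\mathbf a_k,\mathbf e_k)=\frac{(1,t_k)}{\sqrt{1+t_k^2}},\qquad (\mathbf h_k,\mathbf g_k)=\frac{(1,w_k)}{\sqrt{1+w_k^2}}.$$

We have $t_k\,\partial\mathbf a_k/\partial t_k=-\mathbf e_k^2\mathbf a_k$ and $t_k\,\partial\mathbf e_k/\partial t_k=\mathbf a_k^2\mathbf e_k$, and likewise for $w_k$. The chain rule gives

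$$\Sigma=T_{\rm row}(D)+T_{\rm col}(L)+T_{\rm row}(U)+\sum_{k=2}^{n-1}\Big(T(\mathbf a_k^2L_k-\mathbf e_k^2P_kL)+T(\mathbf h_k^2U_k-\mathbf g_k^2UP_k)\Big).$$

## 5. A numerical example

The following exact computation checks (3) and shows that the two MCN bounds in (5) can differ.

**Example 5.1.** The matrix $M(\psi)=\begin{bmatrix}1&\psi\\ \psi&\psi^2\end{bmatrix}$ has rank one for every $\psi$, and $M(\psi)^\dagger=M(\psi)/(1+\psi^2)^2$. At $\psi=2$ we have $\|X\|_{\max}=20/125$, and the three terms of (3) give

$$125\,\Lambda(M_1)=-\begin{bmatrix}4&8\\8&16\end{bmatrix}+\begin{bmatrix}-2&1\\-4&2\end{bmatrix}+\begin{bmatrix}-2&-4\\1&2\end{bmatrix}=-\begin{bmatrix}8&11\\11&12\end{bmatrix}.$$

This agrees with direct differentiation of $M(\psi)^\dagger$. By Theorem 3.3, the MCN equals $2\cdot12/20=6/5$, while the outer bound is $2\cdot20/20=2$.

## 6. Conclusion

For a small rank-preserving perturbation $N$ of $M$, the rank condition supplies the linear equation $\mathbf F_MS^{-1}N^\dagger=0$, which completes the normal equations to the nonsingular system (4). For differentiable parameterizations, the bounds of Ahmad and Khatun then follow by expanding an ordinary inverse, as do exact formulae at points of locally constant rank. At other points, the sign choice in Lemma 2.1 may leave $\mathcal S(\Psi)$, and we claim only the upper bounds.
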